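# Residual collision risk of mixed strategy Nash equilibrium for crowd navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the crowd navigation game of Sun et al. (2024), each agent balances expected collision risk against the divergence of its strategy from a Gaussian process. The obvious way to make the outcome safer is to raise the collision penalty $\beta$. We determine how much safety this buys. For smooth planar trajectories and a step penalty, every agent collides with probability of order exactly $\beta^{-3/2}$, in every equilibrium whose costs stay bounded. A centralized planner with the same penalty achieves $O(e^{-\beta})$. Our bounds match up to constants in every dimension $d\ge2$, uniformly in the time step and in the width of a logistic penalty. Two consequences follow. Among independent planar strategies, tolerating collision probability $\varepsilon$ saves an amount of divergence of order exactly $\varepsilon^{1/3}$. Also, the iterative Bayesian update needs at least of order $\sqrt{\beta/\log\beta}$ rounds before the last agent yields appreciably, and until then the other agents take detours that grow without bound.

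## 1 Introduction

A robot that expects no help from pedestrians may find every reasonable path too dangerous (Trautman and Krause 2010). Sun et al. (2024) address this freezing problem with a game. Each agent chooses a distribution over trajectories, and pays its expected collision risk plus the Kullback–Leibler (KL) divergence from a nominal distribution. Their algorithm, Bayesian Recursive Nash Equilibrium (BRNE), lets the agents respond to each other in turn. In their hardware demonstration the risk is a logistic function of distance, tuned by hand.

This leaves a basic question: *as the penalty grows, how quickly does the equilibrium become collision-free?*

The Bayesian update weights a trajectory by the exponential of its risk, so one might expect exponential decay. But the agents randomize independently. A trajectory is charged for its probability of collision, and a probability of $1/\beta$ is affordable. Each agent therefore keeps a fringe of trajectories that can just touch the fringe of another agent. Safety is decided by the mass of this fringe, which depends on the geometry of two paths that graze each other.

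In this work, we find that mass up to a constant factor. In the plane, for a logistic risk of height $\beta$ and width $\sigma$ evaluated with time step $\tau$, the expected risk of each agent is of order

$$\sigma+\min\{\beta^{-1/2},(\beta\tau)^{-2/3}\}.$$

This holds for any fixed number of agents and for every equilibrium of bounded cost. The potential of the game is not convex, and the regions that the agents claim are unknown. Our proofs therefore assume neither uniqueness nor any regularity of these regions.

Section 2 discusses earlier work, and Section 3 sets up the game. Section 4 gives the results, and Section 5 uses them to compare navigation frameworks. Section 6 concludes. The longer proofs are in the appendix.

## 2 Related work

### 2.1 Coupled and game-theoretic planning

Trautman and Krause (2010) couple Gaussian processes in one joint distribution. Sun et al. (2021) instead update one distribution per agent, and prove that the expected penalty decreases. Sun et al. (2024) prove that BRNE lowers the nominal risk by at least the total KL divergence spent. Their equilibrium is a logit equilibrium (McKelvey and Palfrey 1995) with Gaussian reference measures. Related regularized games appear in Mehr et al. (2023) and Liu et al. (2026). Qin et al. (2026) compare a larger collision weight with strategic robustness numerically.

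BRNE is also an instance of coordinate ascent variational inference. Its convergence rates are known under log-concavity or functional inequalities (Arnese and Lacker 2024; Caprio et al. 2026).

**Limitations of existing guarantees.** A bound on the cost gives collision probability $O(1/\beta)$. It does not show that the expected risk, which contains the factor $\beta$, tends to zero. We know of no earlier sharp rate, or of any lower bound, for this game.

### 2.2 Segregation and random geometry

For two static agents with uniform priors and a step penalty, the equilibrium equations are the mean-field equations of Widom and Rowlinson (1970). Flat interfaces in that model, including their dimension-dependent low-temperature scaling, are treated by Rowlinson and Widom (1982, Chapter 5). We claim no novelty for the exponent of a flat static interface. Caffarelli et al. (2017) prove segregation at a distance for elliptic systems with nonlocal competition.

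Our upper bound adapts the *wet part* and cap coverings of Bárány and Larman (1988); see Bárány et al. (2019) for general measures. It uses the nearest-point construction of Dudley (1974) and Bronshtein and Ivanov (1975). Our lower bound combines the Poisson representation familiar from the Widom–Rowlinson model, a Kac–Rice type count, and an Alexandrov–Bakelman–Pucci type contact argument.

**Limitations of existing geometric results.** These works concern points in a finite-dimensional space. Here the objects are random trajectories, the time of contact is unknown, and the distributions are themselves determined by the equilibrium.

## 3 Bayesian update with a large collision penalty

### 3.1 Notations and definitions

There are $N\ge2$ agents in $\mathbb R^d$, $d\ge2$, and agent 1 is the robot. The horizon and the collision distance are both scaled to 1. The strategy space is $\mathcal S=C^2([0,1],\mathbb R^d)$, with norm $\|x\|=\max_{k\le2}\sup_t|x^{(k)}(t)|$. A mixed strategy is a probability measure on $\mathcal S$.

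**Definition 1 (Nominal mixed strategy).** The nominal strategy $p_i'$ is a Gaussian measure on $\mathcal S$. We assume there is a dense subspace $H_i\subset C^2[0,1]$ such that its Cameron–Martin space contains $\psi\nu$ for all $\psi\in H_i$ and $\nu\in\mathbb R^d$.

**Remark 1.** This covers any $C^2$ mean with independent coordinates and a radial basis kernel, or a Matérn kernel of order above 2. Their spectral densities are positive, so a functional that annihilates the reproducing kernel space has zero Fourier transform. The assumption survives conditioning on finitely many noisy observations, as in Sun et al. (2024). It also survives exact conditioning at finitely many times outside $[0,1]$.

**Definition 2 (Safety distance).** Let $\mathcal T=\{0,\tau,\dots,1\}$, where $1/\tau\ge2$ is an integer, or let $\tau=0$ and $\mathcal T=[0,1]$. For $\mathcal A\subset\mathcal S$, set

$$\Delta(x,y)=\min_{t\in\mathcal T}|x(t)-y(t)|,\qquad \Delta(\mathcal A,y)=\inf_{x\in\mathcal A}\Delta(x,y).$$

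**Definition 3 (Collision risk).** For $0<\sigma\le1/\log\beta$, set

$$r(x,y)=\beta\,\varphi(\Delta(x,y)),\qquad \varphi(u)=\frac1{1+e^{(u-1)/\sigma}}.$$

For $\sigma=0$, take $\varphi(u)=\mathbf 1\{u<1\}$. The restriction on $\sigma$ keeps the range of the risk bounded: $r\le1$ whenever $\Delta\ge2$.

**Definition 4 (Risk, cost and potential).** Write $\mathbb E_{p}[r](x)=\int r(x,y)\,dp(y)$ and $\mathbb E_{p,q}[r]=\iint r\,dp\,dq$. With $D$ the KL divergence, set

$$U_i=\sum_{j\ne i}\mathbb E_{p_j}[r],\qquad R_i=\int U_i\,dp_i,\qquad J_i=R_i+D(p_i\|p_i'),$$

$$F=\sum_{i<j}\mathbb E_{p_i,p_j}[r]+\sum_iD(p_i\|p_i').$$

A Nash equilibrium is a profile in which each $p_i$ minimizes $J_i$ given the others. It is *$L$-bounded* if $J_i\le L$ for all $i$.

### 3.2 Iterative Bayesian update

By the Gibbs variational principle (Sun et al. 2024, Theorem 3), the unique best response of agent $i$ and its cost are

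$$dp_i=Z_i^{-1}e^{-U_i}dp_i',\qquad Z_i=\int e^{-U_i}dp_i',\qquad J_i=-\log Z_i. \tag{1}$$

In particular, an $L$-bounded equilibrium has $e^{-L}\le Z_i\le1$ and $p_i\le e^Lp_i'$.

BRNE starts from $p_i^{[0]}=p_i'$. In round $k$ it applies (1) to $i=1,\dots,N$ in order, producing $p_i^{[k]}$ with normalizer $Z_i^{[k]}$. The difference $F-J_i$ is nonnegative and does not depend on $p_i$. Hence no update increases $F$, and every minimizer of $F$ is an equilibrium.

## 4 Residual collision risk of mixed strategy Nash equilibrium

Positive constants $c,C$ may change from line to line. They depend only on $d$, $N$, the nominal strategies and, where it appears, $L$. We write $\asymp$ for equality up to such constants, and we take $\beta$ larger than such a constant.

### 4.1 Preliminaries on Gaussian processes

Let $X\sim\mu=p_i'$. We use four facts. The first is standard (Bogachev 1998, Chapters 2 and 3).

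**(G1) Tails and slices.** The measure $\mu$ has full support, and $\mu(\|x\|\ge\Lambda)\le Ce^{-c\Lambda^2}$. For linearly independent Cameron–Martin vectors $k_1,\dots,k_m$, one can write $X=X^\circ+\sum_la_lk_l$, where $a$ is a nondegenerate Gaussian vector independent of the Gaussian process $X^\circ$.

**(G2) Position and velocity.** For every $t$ and every Borel set $B\subset\mathbb R^{2d}$ of volume $|B|$,

$$\mu\big((x(t),\dot x(t))\in B,\ \|x\|\ge\Lambda\big)\le Ce^{-c\Lambda^2}|B|.$$

Indeed, let $\xi$ be the centered version of $(X(t),\dot X(t))$. By full support and continuity, $\xi$ is nondegenerate uniformly in $t$. Regression gives $X=X^t+G_t\xi$, with $X^t$ independent of $\xi$, $\|G_t\|\le C$ and $\|X^t\|\le C(1+\|X\|)$. If $\|X\|\ge\Lambda$, then $\|X^t\|\ge\Lambda/2$ or $|\xi|\ge c\Lambda$. Both cases obey the bound.

Fix $\psi_0\in H_i$ with $1\le\psi_0\le2$. Fix a finite set $E$ of unit vectors such that every $w\in\mathbb R^d$ has $\nu\cdot w\ge\frac34|w|$ for some $\nu\in E$. Then $|w-u\nu|\le|w|-u/2$ for $0\le u\le|w|/2$. Apply this at a time of closest approach. Whenever $\Delta(x,y)\ge1/4$, some $\nu\in E$ satisfies

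$$\Delta(x+s\psi_0\nu,y)\le\Delta(x,y)-s/2\qquad(0\le s\le1/16). \tag{2}$$

**(G3) Thin sets.** Let $\nu\in E$. Suppose a Borel set $A$ contains no pair $x,\ x+s\psi_0\nu$ with $h\le s\le1/16$. Then $\mu(A\cap\{\|x\|\ge\Lambda\})\le Che^{-c\Lambda^2}$.

Indeed, on each line in direction $\psi_0\nu$, the set $A$ meets every parameter interval of length $1/16$ in a set of diameter at most $h$. Integrate using the slices and tails in (G1).

**(G4) Shells.** Let $g(x)=\inf(\Delta(x,y)-\rho)$, where the infimum is over any nonempty family of pairs $(y,\rho)\in\mathcal S\times[1/2,2]$. Then

$$\mu(|g|\le h,\ \|x\|\ge\Lambda)\le Che^{-c\Lambda^2}.$$

By (G1) we may assume $h\le1/128$. If $|g(x)|\le h$, some pair has $-h\le\Delta(x,y)-\rho\le2h$. By (2), some $\nu$ gives $g(x+s\psi_0\nu)\le-2h$ for all $8h\le s\le1/16$. Apply (G3) to each $\nu$.

### 4.2 The order of the residual risk

**Definition 5 (Fringe width).** Let $v(h)=h^{(d+1)/2}(\sqrt h+\tau)$, and let $\omega$ be the inverse function of $v$. Then

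$$\omega(\delta)\asymp\min\{\delta^{2/(d+2)},(\delta/\tau)^{2/(d+1)}\},$$

and for $\lambda\ge1$,

$$v(\lambda h)\ge\lambda^{3/2}v(h),\qquad\omega(\lambda\delta)\le\lambda^{2/3}\omega(\delta). \tag{3}$$

The function $v$ measures a graze of depth $h$. Such a graze fixes the distance to within $h$, each of $d-1$ angles to within $\sqrt h$, and the time to within $\sqrt h+\tau$.

**Theorem 1.** *For every $L$, in every $L$-bounded Nash equilibrium, every agent satisfies*

$$R_i\asymp\omega(1/\beta)+\sigma.$$

*Such equilibria exist: $F$ attains its minimum, and its minimizers are $L_0$-bounded for some $L_0$ independent of $\beta,\sigma,\tau$.*

When $\sigma=0$, the quantity $R_i/\beta$ is the expected number of agents that collide with agent $i$. In the plane, its collision probability is therefore of order $\beta^{-3/2}$ if $\tau\le\beta^{-1/4}$, and of order $\beta^{-5/3}\tau^{-2/3}$ otherwise.

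*Proof.* See the appendix. The upper bound rests on the next theorem, which limits the mass that can be touched by trajectories that each touch very little.

**Theorem 2.** *Let $m\le p_i'$ be a measure, and let $\delta>0$. Suppose every $x\in\mathcal A$ satisfies $m\{y:\Delta(x,y)<1\}\le\delta$. Then for all $u\ge0$,*

$$m\{y:\Delta(\mathcal A,y)\le1+u\}\le C(\omega(\delta)+u).$$

*Proof.* For $n\ge1$, let $S_n=\{n-1\le\|y\|<n\}$ and $h_n=e^n\omega(\delta)$. By (G4), the part of $S_n$ where $1-h_n\le\Delta(\mathcal A,y)\le1+u$ has mass at most $C(h_n+u)e^{-cn^2}$. If $h_n>1/2$, this expression bounds all of $S_n$, by (G1).

Otherwise, apply Theorem 5 of the appendix. It gives $Cn^Ch_n/v(h_n)$ members of $\mathcal A$ such that every $y\in S_n$ with $\Delta(\mathcal A,y)<1-h_n$ collides with one of them. By (3), these $y$ have mass at most

$$Cn^C\delta h_n/v(h_n)\le Cn^Ce^{-n/2}\omega(\delta).$$

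Sum both bounds over $n$. ∎

**Remark 2.** The bound on the cost cannot be dropped. Take two agents with the same nominal strategy $p'$, and $\sigma=0$. Let $p$ minimize $G=\frac12\mathbb E_{p,p}[r]+D(p\|p')$. The first-order condition says that $(p,p)$ is an equilibrium. If $D(p\|p')\le K$ with $K\ge1$, then $|x(0)|\le C\sqrt K$ with probability at least $1/2$. The collision probability is then at least $cK^{-d/2}$, so $\min G\ge c\beta^{2/(d+2)}$. Since $R_1=2\beta\,\partial_\beta\min G$ for almost every $\beta$, the risk of these equilibria is unbounded.

**Remark 3.** The collisions in Theorem 1 are shallow. Let $\sigma=0$ and $h\le1/2$. Except with probability $\beta^{-2}$, a pair $(x,y)\sim p_i\otimes p_j$ has $\|y\|,U_i(x),U_j(y)\le C\log\beta$. Applying Theorem 5 to $\{U_i\le C\log\beta\}$ gives

$$(p_i\otimes p_j)(\Delta<1-h)\le C(\log\beta)^C\beta^{-2}h/v(h).$$

In the plane, almost all collisions thus have depth at most $\beta^{-1/2}(\log\beta)^C$.

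### 4.3 The price of safety and the speed of negotiation

Theorem 1 has a consequence that mentions neither penalties nor equilibria. Let $\tau=0$, and let $P(p)=\sum_{i<j}(p_i\otimes p_j)(\Delta<1)$. Define

$$\mathcal D(\varepsilon)=\inf\Big\{\sum_iD(p_i\|p_i'):P(p)\le\varepsilon\Big\}.$$

**Theorem 3.** *$\mathcal D(0)$ is finite, and $\mathcal D(0)-\mathcal D(\varepsilon)\asymp\varepsilon^{2/(d+4)}$ for all sufficiently small $\varepsilon$.*

*Proof.* See the appendix.

The fringe also limits how much ground an agent can give up in one round.

**Theorem 4.** *Let $\eta=\omega(\beta^{-1}\log\beta)+\sigma\log\beta$. For every $k\ge1$ with $k\eta\le c$, the BRNE iterates satisfy*

$$D(p_N^{[k]}\|p_N')\le Ck\eta,\qquad c\log\frac1{k\eta}\le D(p_j^{[k]}\|p_j')\le C\log\beta\quad(j<N).$$

*Proof.* See the appendix.

**Remark 4.** For $d=2$ and $\sigma=0$, bringing the robot's divergence below a fixed level takes at least of order $\sqrt{\beta/\log\beta}$ rounds. The proof also shows that $0\le F\le C\log\beta$ after the first round. A rule that stops once $F$ falls by less than a fixed tolerance therefore stops within $O(\log\beta)$ rounds, long before the last agent has yielded.

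## 5 Evaluation

Our evaluation is analytic. The table compares frameworks for $d=2$ and $\sigma=\tau=0$.

| Framework | Robot's collision probability | Robot's divergence |
|---|---|---|
| Best response to nominal predictions | $O(\log\beta/\beta)$ | $\asymp\log\beta$ |
| BRNE after $1\le k\le\beta^{0.49}$ rounds | $O(\log\beta/\beta)$ | $\asymp\log\beta$ |
| Any $L$-bounded Nash equilibrium | $\asymp\beta^{-3/2}$ | $O(1)$ |
| Joint law proportional to $e^{-\sum_{i<j}r}\prod_ip_i'$ | $O(e^{-\beta})$ | $O(1)$ |

The first two rows follow from Theorem 4 and Step 1 of its proof, since the first update of BRNE is the best response to nominal predictions. The last row holds because the normalizer of the joint law is at least the nominal probability of no collision, which is positive.

A bounded equilibrium thus avoids the growing detour of a non-cooperative robot, but is only polynomially safe. Exponential safety requires correlation between the agents' choices, or a departure from this equilibrium.

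## 6 Conclusion

We determined the order of the collision risk that remains at mixed strategy Nash equilibrium, as a function of the height, width and time step of the penalty. The same fringe width gives the trade-off between safety and deviation, and a lower bound on the length of the negotiation.

The results have several limitations. The constants may be large, so Theorem 4 does not contradict the quick convergence that Sun et al. (2024) observe at their parameters. That theorem is only a lower bound: we do not prove that BRNE, started from the nominal strategies, eventually reaches bounded cost. Finally, we study trajectories drawn from the exact strategies, rather than a controller that tracks a sample mean.

Rough kernels are a natural next case. Their trajectories graze differently, and we expect other exponents.

## Appendix A: Proofs

We begin with the deterministic covering result used in Theorem 2.

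**Theorem 5.** *Let $\mathcal A\subset\mathcal S$, $\Lambda\ge1$ and $0<h\le1/2$. There is $\mathcal A'\subset\mathcal A$ with at most $C\Lambda^Ch/v(h)$ elements such that*

$$\|y\|\le\Lambda\ \text{ and }\ \Delta(\mathcal A,y)<1-h\quad\Longrightarrow\quad\Delta(\mathcal A',y)<1.$$

*Proof.* **Step 1: nearest points.** Let $K\subset\mathbb R^n$ be compact and lie in a ball of radius $3\Lambda$. Let $0<\alpha,\varepsilon\le1$. We claim that some $K'\subset K$, with at most $C(\Lambda/\alpha)^n\varepsilon^{-(n-1)/2}$ points, satisfies

$$\operatorname{dist}(o,K')\le\max\{\alpha,\ \operatorname{dist}(o,K)+\varepsilon\alpha\}\quad\text{for all }o\in\mathbb R^n. \tag{4}$$

Cover $K$ by $C(\Lambda/\alpha)^n$ balls of radius $\alpha/4$ and rescale each piece. It then suffices to treat a nonempty $K$ in the closed unit ball, with $\alpha=4$. Take a $\sqrt\varepsilon$-net of the sphere of radius 2. For each net point $g$, put a nearest point $w_g\in K$ into $K'$.

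If $|o|\le3$, then (4) is clear. Otherwise let $w\in K$ be nearest to $o$. The segment from $w$ to $o$ meets the sphere at $g^*=w+\lambda(o-w)$, where $\lambda\le3/4$ and $\lambda|o-w|\ge1$. Choose a net point $g$ within $\sqrt\varepsilon$ of $g^*$. Put $z=w_g-w$ and $\Gamma=|o-w_g|^2-|o-w|^2$. Then

$$0\ge|g-w_g|^2-|g-w|^2=(1-\lambda)|z|^2+\lambda\Gamma-2z\cdot(g-g^*).$$

Thus $\lambda\Gamma\le2\sqrt\varepsilon|z|-|z|^2/4\le4\varepsilon$. It follows that $|o-w_g|-|o-w|\le\Gamma/(2|o-w|)\le2\varepsilon$, which proves (4).

**Step 2: trajectories.** Let $K\subset\mathbb R^{d+1}$ be the closure of

$$K_0=\{(t,x(t)):x\in\mathcal A,\ t\in\mathcal T,\ |x(t)|\le\Lambda+1\}.$$

For $\|y\|\le\Lambda$, consider $f(t,z)=|z-y(t)|^2$ on $[0,1]\times\{|z|\le\Lambda+1\}$. Its gradient and Hessian are bounded by $2M$, where $M=C\Lambda^2\ge4$. Apply Step 1 with $\alpha=1/(2M)$ and $\varepsilon=h/2$. The resulting $K'$ does not depend on $y$.

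If $\Delta(\mathcal A,y)<1-h$, then some $w_0\in K$ has $f(w_0)\le1-h$. Put $o=w_0-\alpha\nabla f(w_0)$, so that $|w_0-o|\le1$. Taylor's theorem gives

$$f(w)\le f(w_0)+M\big(|w-o|^2-|w_0-o|^2\big).$$

If $|\nabla f(w_0)|\ge1$, then (4) gives $w\in K'$ with $|w-o|\le|w_0-o|+\varepsilon\alpha$. Hence $f(w)\le1-h+3\varepsilon/2=1-h/4$. Otherwise $f(w_0)<1/4$, and (4) gives $w\in K'$ with $|w-o|\le2\alpha$. Hence $f(w)\le1/4+1/M\le1/2$.

Replace each point of $K'$ by a point of $K_0$ within distance $h/(16M)$. This preserves $f(w)<1$. Choosing a trajectory of $\mathcal A$ through each new point gives a family of size $C\Lambda^Ch^{-d/2}$.

If $\tau>0$, we can instead run the argument in $\mathbb R^d$ for each $t\in\mathcal T$ separately. This gives size $C\Lambda^C\tau^{-1}h^{-(d-1)/2}$. The smaller of the two sizes is at most $C\Lambda^Ch/v(h)$. ∎

### A.1 Proof for Theorem 1: existence

Fix points $z_1,\dots,z_N$ at mutual distance at least 4. Condition $p_i'$ on $\sup_t|x(t)-z_i|<1$, an event of positive probability. In the resulting profile $\Delta\ge2$, so $r\le1$ and $F\le L_0$.

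Strategies of bounded divergence have uniformly integrable densities. A minimizing sequence therefore has a subsequence that converges weakly in each $L^1(p_i')$. The divergence is weakly lower semicontinuous. If $p^n\to p$ and $q^n\to q$ weakly, then $\mathbb E_{q^n}[r]\to\mathbb E_q[r]$ pointwise and boundedly. Egorov's theorem and uniform integrability then give $\mathbb E_{p^n,q^n}[r]\to\mathbb E_{p,q}[r]$.

So $F$ attains its minimum, and at a minimizer $J_i\le F\le L_0$. ∎

### A.2 Proof for Theorem 1: upper bound

Let $\kappa=\log(8|E|)$. Call a pair of trajectories *near* if $\Delta<1+\kappa\sigma$, and *far* otherwise. Split $U_i=U^{\rm near}+U^{\rm far}$ accordingly. Then

$$R_i\le2\beta\sum_{j\ne i}(p_i\otimes p_j)(\text{near})+\int_{\{U^{\rm far}\ge U_i/2\}}U_i\,dp_i. \tag{5}$$

**Near pairs.** By symmetry in $i$ and $j$, it suffices to count near pairs $(x,y)$ with $U_i(x)\le U_j(y)$. For $n\ge1$, let

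$$\mathcal A_n=\{U_i<n\},\qquad B_n=\{n-1\le U_j<n\},\qquad m_n=p_j'|_{B_n}.$$

By (1), $e^{-n}m_n\le p_j|_{B_n}\le e^{L+1-n}m_n$. Since $\varphi\ge1/2$ on $[0,1)$, every $x\in\mathcal A_n$ has $m_n(\Delta(x,\cdot)<1)\le2ne^n/\beta$.

By Theorem 2 and (3), the $y\in B_n$ that are near some member of $\mathcal A_n$ have $p_j$-mass at most

$$Ce^{-n}\big((ne^n)^{2/3}\omega(1/\beta)+\sigma\big).$$

Near pairs have $r\ge c\beta$. So for each $y\in B_n$, the trajectories near $y$ have $p_i$-mass at most $Cn/\beta$. Multiplying these bounds and summing over $n$ bounds the first term of (5) by $C(\omega(1/\beta)+\sigma)$.

**Far pairs.** The second term vanishes if $\sigma=0$, so let $\sigma>0$. For $u\ge1+\kappa\sigma$,

$$\varphi(u-\kappa\sigma)\ge\tfrac12e^\kappa\varphi(u)=4|E|\varphi(u).$$

Suppose $\lambda\le U_i(x)<2\lambda$ and $U^{\rm far}(x)\ge\lambda/2$. For some $\nu\in E$, the far trajectories that satisfy (2) contribute at least $\lambda/(2|E|)$ to $U_i(x)$. Therefore

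$$U_i(x+s\psi_0\nu)\ge2\lambda\qquad(2\kappa\sigma\le s\le1/16).$$

By (G3), such $x$ have $p_i'$-mass at most $C\sigma$. By (1), the second term of (5) is at most $C\sigma\sum_{\lambda\in2^{\mathbb Z}}\lambda e^{-\lambda}\le C\sigma$. ∎

### A.3 Proof for Theorem 1: lower bound

Write $U=U_i$ and $\mu=p_i'$. By (1),

$$R_i\ge\int Ue^{-U}d\mu,\qquad\int e^{-U}d\mu\ge e^{-L}. \tag{6}$$

**The term $\sigma$.** Let $\sigma>0$ and $A=\{U\le L+1\}$. By (6), $\mu(A)\ge e^{-L}/2$.

Fix $j\ne i$. Since $p_j\le e^Lp_j'$, some ball $B$ of radius $1/4$, inside a fixed bounded set, has $p_j(y(0)\in B)\ge c$. Every $x$ with $x(0)\in B$ has $U(x)\ge c\beta$. Hence $\mu(A)\le1-c$.

Let $\mathcal B$ be the Cameron–Martin unit ball and $\Phi$ the normal distribution function. Gaussian isoperimetry (Borell 1975) states that

$$\mu(A+s\mathcal B)\ge\Phi\big(\Phi^{-1}(\mu(A))+s\big).$$

The set $\mathcal B$ is bounded in $\mathcal S$, and $|(\log\varphi)'|\le1/\sigma$. So $U\le3(L+1)$ on $A+c\sigma\mathcal B$. It follows that $\mu(L+1<U\le3(L+1))\ge c\sigma$, and (6) gives $R_i\ge c\sigma$.

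It remains to prove $R_i\ge c\,\omega(1/\beta)$, and we may assume $\sigma\le\omega(1/\beta)$.

**Step 1: a Poisson crowd.** Let $\pi$ be the law on $\mathbb R$ with $\pi((u,\infty))=\varphi(u)$. Let $\Pi$ be a Poisson process of pairs $(y,\rho)$, called *ghosts*, with intensity

$$\beta\sum_{j\ne i}p_j\otimes\pi|_{[1/2,2]}.$$

A ghost *hits* $x$ if $\Delta(x,y)<\rho$. The number of hits is Poisson with a mean $\tilde U(x)$ satisfying $\tilde U\le U\le\tilde U+1$. Indeed, the discarded radii have intensity at most $2N\beta e^{-1/(2\sigma)}\le1$.

Draw $X\sim\mu$ independently of $\Pi$. By (6),

$$R_i\ge e^{-1}\Pr(\text{exactly one ghost hits }X),\qquad\Pr(\text{no ghost hits }X)\ge e^{-L}. \tag{7}$$

**Step 2: a slice of dimension $2d$.** The functions in $H_i$ that vanish at 0 and 1 are dense among the $C^2$ functions that do. Division by $t(1-t)$ maps the latter continuously into $C^1$. We can therefore choose $\psi_1,\psi_2\in H_i$ whose quotients by $t(1-t)$ are $C^1$-close to $1$ and $t$.

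Put $\ell=|(\psi_1,\psi_2)|$ and $\hat\psi=(\psi_1,\psi_2)/\ell$. On $(0,1)$,

$$0<\ell\le1,\qquad\hat\psi(t)\cdot\hat\psi(t')\ge0,\qquad|\hat\psi(t)-\hat\psi(t')|\ge c|t-t'|. \tag{8}$$

For $b=(b_1,b_2)\in\mathbb R^{2d}$, let $x_b=X^\circ+\psi_1b_1+\psi_2b_2$. By (G1), $X=x_a$ with $a$ a nondegenerate Gaussian vector independent of $X^\circ$.

The *obstacle* of a ghost is the set of $b$ for which it hits $x_b$. It is the union over $t\in\mathcal T$ of the sets $\{b:|y(t)-x_b(t)|<\rho\}$. For $t\in\{0,1\}$ this set is empty or the whole space. For $0<t<1$ it is a round cylinder of radius $\rho/\ell(t)\ge1/2$. If $a$ is outside the cylinder, the distance and direction from $a$ to its nearest point are

$$\frac{|y(t)-X(t)|-\rho}{\ell(t)}\qquad\text{and}\qquad\mathbf n=\hat\psi(t)\otimes\theta,\quad\theta=\frac{y(t)-X(t)}{|y(t)-X(t)|}. \tag{9}$$

Order the ghosts by the distance from $a$ to their obstacles, breaking ties with independent uniform marks. Let $(y_1,\rho_1)$ be the first ghost, at distance $\zeta$. Define the event

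$$\mathcal E=\{\|X^\circ\|\le M,\ |a|\le M,\ \Delta(X,y_1)-\rho_1\ge1/M,\ \zeta\le M'\}.$$

We claim that $\Pr(\mathcal E)\ge e^{-L}/2$ for suitable constants $M,M'$. By (7), and by (G4) applied conditionally on $\Pi$, all ghosts have $\Delta(X,y)-\rho\ge1/M$ with probability at least $e^{-L}-C/M$. For large $M$ and $\beta$, with probability close to 1, we have $\|X^\circ\|,|a|\le M$ and some ghost has $\|y\|\le M$. Applying (9) to that ghost at a time in $\mathcal T\cap[1/3,2/3]$ bounds $\zeta$. This proves the claim.

On $\mathcal E$ we have $\zeta\ge1/M$. The distance $\zeta$ is attained at a time $t_1\in\mathcal T$ with $\ell(t_1)\ge1/(MM')$, and we take the earliest such time. In particular, $t_1$ is bounded away from 0 and 1. Let $\theta_1,\mathbf n_1$ be the corresponding directions in (9).

For small $h>0$, define a lens as the intersection of two open balls:

$$Q(a)=B(a,\zeta+h)\cap B\big(a+(\zeta+\tfrac12)\mathbf n_1,\tfrac12\big).$$

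It lies in the first obstacle. It contains every point $a+(\zeta+s)\mathbf n_1+z$ with $h/4\le s\le h/2$, $z\perp\mathbf n_1$ and $|z|\le c\sqrt h$. Hence

$$|Q(a)|\ge ch^{d+1/2}. \tag{10}$$

**Step 3: other ghosts usually miss the lens.** Condition on $X^\circ$, $a$ and the first ghost, and assume $\mathcal E$. By the Mecke equation (Last and Penrose 2017, Chapter 4), the remaining ghosts form a Poisson process. Its intensity is the original one restricted to ghosts that come later in the order.

Suppose the obstacle of such a ghost $(y,\rho)$ contains a point $b\in Q(a)$. Let $t,\theta,\mathbf n$ belong to a cylinder that contains $b$. This cylinder is convex and at distance at least $\zeta$ from $a$, so $(b-a)\cdot\mathbf n\ge\zeta$. The same holds for $\mathbf n_1$, while $|b-a|<\zeta+h$. Thus $|\mathbf n-\mathbf n_1|\le C\sqrt h$. Since $\mathbf n\cdot\mathbf n_1=(\hat\psi(t)\cdot\hat\psi(t_1))(\theta\cdot\theta_1)$, (8) gives

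$$|t-t_1|+|\theta-\theta_1|\le C\sqrt h. \tag{11}$$

Let $\Lambda$ be the integer with $\Lambda-1\le\|y\|<\Lambda$. Put

$$w=y-X,\qquad f(s)=|w(s)|^2-(\rho+\zeta\ell(s))^2.$$

By (9), $f\ge0$ on $\mathcal T$ and $f(t)\le Ch$. On an interval $I$ of fixed length centered at $t_1$, we have $|f'|,|f''|\le C\Lambda^2$.

Choose $u\in[\sqrt h,\sqrt h+\tau]$, a multiple of $\tau$ if $\tau>0$. If $t\pm u\in I$, then

$$0\le f(t\pm u)\le Ch\pm uf'(t)+C\Lambda^2u^2,$$

so $|f'(t)|\le C\Lambda^2u$. Otherwise $u\ge c$, and this bound holds trivially. If $t\ne t_1$, then (11) also forces $\tau\le C\sqrt h$. In all cases, Taylor's theorem now gives

$$0\le f(t_1)\le C\Lambda^2h,\qquad|f'(t_1)|\le C\Lambda^2(\sqrt h+\tau).$$

Given $\rho$, the pair $(w(t_1),\dot w(t_1))$ has size at most $C\Lambda$ and is confined as follows:

- $|w(t_1)|$ is at least $1/2$ and lies in a fixed interval of length $C\Lambda^2h$.
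- The direction of $w(t_1)$ is within $C\Lambda\sqrt h$ of $\theta_1$, by (11).
- $w(t_1)\cdot\dot w(t_1)$ lies in a fixed interval of length $C\Lambda^2(\sqrt h+\tau)$.

This region has volume at most $C\Lambda^Cv(h)$. Use $p_j\le e^Lp_j'$ and (G2), and sum over $\Lambda$. The expected number of other obstacles that meet $Q(a)$ is at most $C\beta v(h)$.

By (3), we can fix $h=c\,\omega(1/\beta)$ so that this is at most $1/2$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and no other obstacle meets $Q(a)$. Then $\Pr(\mathcal E')\ge e^{-L}/4$.

**Step 4: double counting.** Fix $X^\circ$ and the marked process $\Pi$. Let $\mathcal G$ be the set of $a$ for which $\mathcal E'$ holds, and assume it is nonempty. Let $\Omega$ be the set of $b$ with $|b|\le M+M'+1$ that lie in exactly one obstacle. Then $Q(a)\subset\Omega$ for all $a\in\mathcal G$.

Fix $b\in\Omega$. Choose a ball $B(o,1/2)$ that contains $b$ and lies in its obstacle. If $a\in\mathcal G$ and $b\in Q(a)$, then

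$$|a-b|<\zeta(a)+h\le|a-o|-\tfrac12+h.$$

This implies $|b-o|>\frac12-h$ and $|a-b|+|b-o|<|a-o|+h$. Since $c\le|a-b|\le C$, the law of cosines shows that the angle between $a-b$ and $b-o$ is at most $C\sqrt h$. So these $a$ fill a volume of at most $Ch^{d-1/2}$.

By (10) and Fubini's theorem,

$$ch^{d+1/2}|\mathcal G|\le\int_{\mathcal G}|Q(a)|\,da\le Ch^{d-1/2}|\Omega|.$$

The density of $a$ is bounded above and below on the bounded region involved. Averaging over $X^\circ$ and $\Pi$ gives

$$\Pr(\text{exactly one ghost hits }X)\ge ch\Pr(\mathcal E')\ge c\,\omega(1/\beta).$$

With (7), this completes the proof. ∎

### A.4 Proof for Theorem 3

Take $\sigma=0$ and $\gamma=2/(d+2)$. The profile in A.1 shows that $\mathcal D(0)<\infty$. Let $p^\beta$ minimize $F$, with value $F^*(\beta)$. As a minimum of affine functions of $\beta$, the function $F^*$ is concave. Its derivative equals $P(p^\beta)$ almost everywhere, and Theorem 1 gives $P(p^\beta)\asymp\beta^{-1-\gamma}$.

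Clearly $F^*\le\mathcal D(0)$. By the compactness argument in A.1, a subsequence of $p^\beta$ converges as $\beta\to\infty$. The limit has $P=0$ and total divergence at most $\lim F^*$. Hence $\lim F^*=\mathcal D(0)$. Integrating the derivative gives

$$\mathcal D(0)-F^*(\beta)\asymp\beta^{-\gamma}.$$

Take $\beta=C\varepsilon^{-1/(1+\gamma)}$, with $C$ large enough that $P(p^\beta)\le\varepsilon$. Then

$$F^*(\beta)-\beta\varepsilon\le\mathcal D(\varepsilon)\le F^*(\beta).$$

Both $\beta^{-\gamma}$ and $\beta\varepsilon$ are of order $\varepsilon^{\gamma/(1+\gamma)}=\varepsilon^{2/(d+4)}$. ∎

### A.5 Proof for Theorem 4

**Step 1: all normalizers are at least $\beta^{-C}$.** Suppose agent $i$ responds to strategies $p_j\le\beta^Cp_j'$. By (G1), $p_j(\|y\|>\Lambda)\le1/\beta$ for $\Lambda=C\sqrt{\log\beta}$. So $U_i(x)\le2N$ whenever $\min_t|x(t)|\ge\Lambda+2$. Slicing along $\psi_0\nu$ shows that this event has $p_i'$-probability at least $ce^{-C\Lambda^2}$. Hence $Z_i\ge\beta^{-C}$, with a new constant.

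Induction over the $N$ updates of the first round gives $Z_i^{[1]}\ge\beta^{-C}$ for all $i$. After that round,

$$F=\sum_i\Big(D(p_i^{[1]}\|p_i')+\sum_{j<i}\mathbb E_{p_i^{[1]},p_j^{[1]}}[r]\Big)\le-\sum_i\log Z_i^{[1]}\le C\log\beta.$$

After every later update, $-\log Z_i=J_i\le F\le C\log\beta$. This also proves the upper bound on the divergences.

**Step 2: agent $N$ yields slowly.** Put $Z_N^{[0]}=1$, and define

$$m=Z_N^{[k]}p_N^{[k]}\le p_N',\qquad\mathcal A_k=\{x:\mathbb E_{p_N^{[k]}}[r](x)\le C\log\beta\}.$$

Each $p_j^{[k+1]}$ with $j<N$ responds to $p_N^{[k]}$. By (1) and Step 1, for $C$ large enough,

$$p_j^{[k+1]}(\mathcal A_k)\ge1-\beta^{-2}\qquad(j<N). \tag{12}$$

Every $x\in\mathcal A_k$ has $m(\Delta(x,\cdot)<1)\le C\beta^{-1}\log\beta$. By Theorem 2, the set $W=\{y:\Delta(\mathcal A_k,y)\le1+2\sigma\log\beta\}$ has $m(W)\le C\eta$.

For $y\notin W$ and $x\in\mathcal A_k$ we have $r(x,y)\le1/\beta$. With (12), this gives $U_N\le2N/\beta$ outside $W$ in round $k+1$. Therefore

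$$Z_N^{[k+1]}\ge e^{-2N/\beta}m(W^c)\ge Z_N^{[k]}-C\eta.$$

So $Z_N^{[k]}\ge1-Ck\eta$, and $D(p_N^{[k]}\|p_N')\le-\log Z_N^{[k]}\le Ck\eta$. Since $m\le p_N'$, the total variation distance between $p_N^{[k]}$ and $p_N'$ is also at most $Ck\eta$.

**Step 3: the others take a detour.** Put $\varepsilon=k\eta$, so that $\varepsilon\ge c\beta^{-2/3}$. Let $\Lambda=c_1\sqrt{\log(1/\varepsilon)}$, with $c_1$ a small constant. If $|x(t)|\le\Lambda$ for some $t\in\mathcal T$, then

$$p_N'(|y(t)-x(t)|<1)\ge ce^{-C\Lambda^2}\ge\sqrt\varepsilon.$$

By Step 2,

$$\mathbb E_{p_N^{[k-1]}}[r](x)\ge\tfrac12\beta(\sqrt\varepsilon-C\varepsilon)\ge c\beta^{2/3},$$

so $x\notin\mathcal A_{k-1}$.

By (12), the event $V=\{\min_{t\in\mathcal T}|x(t)|>\Lambda\}$ has $p_j^{[k]}(V)\ge1-\beta^{-2}$ for $j<N$. By (G1), $p_j'(V)\le C\varepsilon^c$. For small $\varepsilon$, the data processing inequality gives

$$D(p_j^{[k]}\|p_j')\ge p_j^{[k]}(V)\log\frac1{p_j'(V)}-\log2\ge c\log\frac1\varepsilon.$$

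This completes the proof. ∎
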